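# Efficient Estimation of an Additive Quantile Component along a Random Walk: the Exact Bound and a Recurrence Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a smooth component $q$ of a conditional quantile $q(X_t)+Q(W_t)$ when the covariates form a random walk of any fixed dimension. The increments have a smooth positive density, and those of $X_t$ are centered with finite variance. The errors are stationary, absolutely regular and independent of the covariates, and they satisfy moment and Fisher information conditions. The nuisance function $Q$ ranges over any closed, translation invariant class with a common modulus of continuity, so it may be unbounded and non-additive. We show that the univariate rate is always attainable, and we determine the exact asymptotic minimax variance. It is given by the least Fisher information of a random walk in a stationary random scenery. Estimators that use no knowledge of the nuisance class or of the distributions come arbitrarily close to this bound. When $Q$ is a sum of uniformly continuous functions of blocks of covariates, the bound equals the oracle bound if and only if every block is recurrent. For driftless walks with finite variance, all pairwise nuisance interactions are therefore free of cost, while a single three-way interaction is not.

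**Keywords:** Additive models; Efficiency bound; Nonstationary covariates; Oracle efficiency; Quantile regression; Recurrence.

## 1 Introduction

Let a response $Y_t$ be observed together with covariates $(X_t,W_t)\in\mathbb R\times\mathbb R^{d-1}$, $d\ge2$, and let
$$Y_t=q(X_t)+Q(W_t)+\varepsilon_t,\qquad t=1,\dots,n. \tag{1.1}$$
The errors are independent of the covariates and $P(\varepsilon_t\le0)=\alpha\in(0,1)$. Thus $q+Q$ is the conditional $\alpha$-quantile. We normalize by $\int_0^1q=0$ and ask how much precision is lost, in estimating $q$ at a point, because $Q$ is unknown.

For stationary covariates and a smooth additive $Q$, nothing need be lost. Horowitz and Lee (2005) show this for independent data. Cheng, De Gooijer and Zerom (2009), whose work is our starting point, treat absolutely regular data. Their first estimator is a density-weighted smoother, motivated in part by covariates that do not fill the product of their ranges. Their second is asymptotically equivalent to the oracle that knows $Q$. In mean regression, Fan, Härdle and Mammen (1998) and Wahl (2014) allow multivariate nuisance functions, under conditions that link smoothness to dimension.

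We take $(X_t,W_t)$ to be a random walk, the basic model for integrated regressors. Such a design fills a vanishing fraction of the product of its ranges, and for $d\ge3$ it visits each bounded set only finitely often. Regression on one such covariate is well understood (Karlsen, Myklebust and Tjøstheim, 2007; Wang and Phillips, 2009). For several covariates, the closest work is Schienle (2011), surveyed by Mammen, Park and Schienle (2012). It treats fully additive mean models and relies on the recurrence of pairs of covariates. Dong, Gao, Tu and Peng (2023) study robust estimation of parametric additive single-index models. These papers give sufficient conditions for particular estimators. They do not determine when the oracle can be matched, or what is best possible when it cannot.

We answer both questions under conditions C1–C5 below. These require i.i.d. increments with a smooth positive density, a driftless finite-variance coordinate $X_t$, and regular mixing errors. The only smoothness required of $Q$ is uniform continuity.

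1. A $p$-smooth component can be estimated at the univariate rate $n^{-p/(4p+2)}$, for every $d$ and without any additive structure in $Q$ (Theorem 2.1).
2. For every closed, translation invariant, equicontinuous nuisance class, the minimax variance is the oracle variance multiplied by $I_0/I_*$. Here $I_0$ is the Fisher information of the errors and $I_*$ is defined in (3.2). The bound can be approached adaptively (Theorem 3.1).
3. If $Q$ is a sum of functions of blocks of coordinates, then $I_*=I_0$ if and only if each block, taken on its own, is recurrent. In that case the oracle quantile smoother can be reproduced to first order (Theorem 3.3).

Several ingredients have earlier sources. Robins, Mark and Newey (1992) remove an arbitrary nuisance function by using the law of the regressor of interest. Least Fisher information and its variational form are due to Huber (1964). Scores are fitted by the criterion of Cox (1985) and Hyvärinen (2005). Sliding-window rules for an arbitrary signal appear in Weissman et al. (2005). Xiao, Linton, Carroll and Mammen (2003) use neighboring residuals to reduce the variance of a kernel smoother.

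Section 2 presents the first estimator. Section 3 gives the efficient estimator and the main theorems, Section 4 an example, and Section 5 the limitations. Two appendices contain the proofs.

## 2 A weighted difference estimator

Let $(X_0,W_0)=0$, and let the increments $\xi_t=(X_t-X_{t-1},W_t-W_{t-1})$ be i.i.d. with unknown density $f$. Fix the point of estimation $x$. Let $\chi$ be the indicator of $[x-\frac12,x+\frac12]$ and $\nu$ the indicator of $[-\frac12,\frac12]^{d-1}$. Put
$$N=\sqrt n,\qquad T=\sum_{t=1}^n\chi(X_t).$$
The count $T$, which is of order $N$, is the effective sample size.

For a bounded, compactly supported function $a$ with $\int a=0$, we estimate $\int aq$ by
$$\Gamma_n(a)=\frac{\sum_{t=2}^n\chi(X_{t-1})\,a(X_t)\,\nu(W_t-W_{t-1})\,(Y_t-Y_{t-1})/\hat f(\xi_t)}{\sum_{t=2}^n\chi(X_{t-1})}. \tag{2.1}$$
Here $\hat f$ is the kernel density estimator of the increments, with bandwidth $n^{-1/(3d)}$ and a compactly supported Lipschitz product kernel of order $d$. A ratio with zero denominator is set to zero.

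This is an internalized smoother in the sense of Kim, Linton and Hengartner (1999) and Cheng et al. (2009). The transition density takes the place of the stationary density, which does not exist here.

### 2.1 Asymptotic behavior

We extend the walk and the errors to all $t\in\mathbb Z$ and impose the following conditions.

**C1.** The density $f(y,w)$ is positive and has bounded continuous partial derivatives up to order $d$, and $\nabla f$ is integrable. The $y$-derivatives of $\log f$ of orders $1,\dots,p+1$ exist and grow at most polynomially in $(y,w)$. The variable $X_1$ has mean zero and finite variance.

**C2.** The errors are strictly stationary, independent of the walk, and absolutely regular with coefficients $\beta(j)$. For some $r>2$, $E|\varepsilon_0|^r<\infty$ and $\sum_j\beta(j)^{1-2/r}<\infty$. The conditional density of $\varepsilon_t$ given all other errors is positive and absolutely continuous. If $-\ell_t$ is its logarithmic derivative at $\varepsilon_t$, then $E(\sum a_t\ell_t)^2\le C\sum a_t^2$ for all finite real sequences $(a_t)$.

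**C3.** For an integer $p\ge1$, $q$ belongs to the class $\mathcal F(A)$ of functions with $\int_0^1q=0$ and $\|q^{(j)}\|_\infty\le A$ for $1\le j\le p$.

**C4.** $Q$ belongs to a class $\mathcal Q$ of functions with a common modulus of continuity. The class is closed under translations, addition of constants and locally uniform limits.

**C5.** The kernel $K$ is bounded, is supported in $[-1,1]$, integrates to one, and has vanishing moments of orders $1,\dots,p-1$. The bandwidth satisfies $h\asymp N^{-1/(2p+1)}$.

Condition C1 allows $W_t$ to have drift or heavy tails. It covers nonsingular Gaussian increments with $EX_1=0$. Condition C2 covers stationary invertible Gaussian ARMA errors. It also covers i.i.d. errors with a moment of order above two and a positive density of finite Fisher information.

Write $\|K\|^2=\int K^2$ and
$$K_h(y)=\frac1hK\Big(\frac{y-x}h\Big),\qquad \theta=\int K_hq,\qquad \eta=(Nh)^{-1/2}.$$
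Then $\eta\asymp h^p\asymp n^{-p/(4p+2)}$ and $\theta=q(x)+O(h^p)$. Throughout, $C$ is a generic constant. All stochastic orders and limits hold along every sequence $(q_n,Q_n)$ in $\mathcal F(A)\times\mathcal Q$, for each fixed $A$, and are therefore uniform.

**Theorem 2.1.** *Assume C1–C5. Let $a_n$ be bounded functions supported in a fixed compact set, with $\int a_n=0$ and $\|a_n\|_1=O(1)$. Then*
$$\Gamma_n(a_n)-\int a_nq=O_P\big(n^{-1/4}(1+\|a_n\|_2)\big).$$
*In particular, $\Gamma_n(K_h-1_{[0,1]})-q(x)=O_P(\eta)$.*

**Remark 1.** No estimate of $Q$ is involved. The increments of $Q$ act as extra noise, which inflates the variance. Section 3 removes as much of this noise as possible.

## 3 Efficient estimator

Let $H=h\log n$ and $J=[x-H,x+H]$. Let $\bar K$ be the projection of $K_h$ in $L^2(J)$ onto the polynomials of degree at most $p$, extended by zero outside $J$. Put $\phi=K_h-\bar K$. Then $\phi$ annihilates these polynomials, and
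$$\|\bar K\|_\infty\le C/H,\qquad\|\phi\|_1\le C,\qquad\|\phi\|_2^2=(1+o(1))\|K\|^2/h.$$
By Theorem 2.1, $\int\bar Kq$ can be estimated with error $o_P(\eta)$. Efficiency is thus decided by $\int\phi q$.

A *score of width $m\ge1$* is a measurable function $s(u,w)$ of $u=(u_j)_{|j|\le m}$ and $w=(w_j)_{|j|\le m}$ with two properties. It is bounded, as is each of its $u$-derivatives of every order. It is unchanged when a constant is added to all the $u_j$. We write $\dot s=\partial s/\partial u_0$.

From the first $n_0=\lfloor\sqrt n\rfloor$ observations compute the pilot
$$\tilde q(y)=\Gamma_{n_0}\big((\log n)1_{[y,y+1/\log n]}-1_{[0,1]}\big),$$
and redefine it to equal $\tilde q(x)$ on $J$. It is pointwise consistent by Theorem 2.1. Let $s_t$ and $\dot s_t$ be the values of $s$ and $\dot s$ at
$$u_j=Y_{t+j}-\tilde q(X_{t+j}),\qquad w_j=W_{t+j}-W_t.$$
Among the times $n_0+m<t\le n-m$ we distinguish two sets.

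- $\mathcal T_1$ contains those $t$ for which $X_t\in J$, $X_{t+j}\notin J$ for $0<|j|\le m$, and $|(X_{t\pm1}-x,\,W_{t\pm1}-W_t)|\le\log n$.
- $\mathcal T_0$ contains those $t$ for which $\chi(X_t)=1$ and $X_{t+j}\notin J$ for $|j|\le m$.

The estimator based on $s$ is
$$\hat q(s)=\Gamma_n(\bar K-1_{[0,1]})+\frac{\sum_{t\in\mathcal T_1}\phi(X_t)s_t}{(2H)^{-1}\sum_{t\in\mathcal T_1}\dot s_t}. \tag{3.1}$$

To choose $s$ from the data, let $s^{(1)},s^{(2)},\dots$ enumerate the real trigonometric polynomials, with rational frequencies and coefficients, in finitely many of the variables $u_j-u_0$ and $w_j$. Give the first $k$ of them a common width. Let $\hat q_k$ be the estimator (3.1) for the score among these $k$ that maximizes $\sum_{t\in\mathcal T_0}(2\dot s_t-s_t^2)$, taking the first in case of ties. It uses neither $f$, nor the error law, nor $\mathcal Q$, nor $A$.

### 3.1 Asymptotic behavior

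#### The efficiency bound

The set $\mathcal Q_0=\{Q\in\mathcal Q:Q(0)=0\}$ is compact by the Arzelà–Ascoli theorem. Translations act on it by $\tau_vQ=Q(v+\cdot)-Q(v)$. Let $\mathcal P$ be the set of translation invariant probability laws on $\mathcal Q_0$. It is nonempty, convex and weakly compact.

For $\Pi\in\mathcal P$, draw $Q\sim\Pi$ independently of the walk and the errors. This gives a random walk in random scenery, as in Kesten and Spitzer (1979). Put
$$U_t=Q(W_t)+\varepsilon_t,\qquad \mathcal U=\sigma\{U_t-U_0,\ W_t:\ t\in\mathbb Z\},\qquad\bar\ell_t=E_\Pi(\ell_t\mid\mathcal U),$$
and define
$$I_0=E\ell_0^2,\qquad I(\Pi)=E_\Pi\bar\ell_0^{\,2},\qquad I_*=\inf_{\Pi\in\mathcal P}I(\Pi). \tag{3.2}$$

We center estimators at $\theta$, so that all are allowed the smoothing bias of the oracle. The normalized, truncated risk is
$$R_n(\hat\theta,A)=\sup_{q\in\mathcal F(A),\,Q\in\mathcal Q}E\min\Big\{A,\ \frac{Th(\hat\theta-\theta)^2}{\|K\|^2}\Big\}.$$

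**Theorem 3.1.** *Under C1–C5, $0<I_*\le I_0$, and the following hold.*

*(a) With the infimum over all estimators, including those that use $f$, $\mathcal Q$ and the error law,*
$$\lim_{A\to\infty}\liminf_{n\to\infty}\inf_{\hat\theta}R_n(\hat\theta,A)\ge1/I_*.$$

*(b) There are numbers $I_k\uparrow I_*$ such that, whenever $I_k>0$,*
$$\limsup_{n\to\infty}R_n(\hat q_k,A)\le1/I_k\qquad\text{for every }A.$$

*Hence the limit in (a) equals $1/I_*$.*

**Remark 2.** If $Q$ is known, the corresponding limit is $1/I_0$. The lower bound follows from the proof of (a), with $\ell_t$ in place of $\bar\ell_t$ and without the reduction to differences. The upper bound is (b) for the class of constants, where the ergodic theorem makes every $\varepsilon_t$ measurable with respect to $\mathcal U$. So $I_*/I_0$ is the exact efficiency relative to the best oracle.

#### The oracle estimator

Let $\psi(u)=\alpha-1\{u\le0\}$, $\rho(u)=u\psi(u)$ and $v(u)=(1,u,\dots,u^{p-1})^\top$. Let $K_e$ be a bounded probability density on $[-1,1]$, and put $\Omega=\int vv^\top K_e$. The oracle quantile smoother $\hat q^{\,o}$ is the first coordinate of a minimizer of
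$$b\mapsto\sum_{t=1}^nK_e(z_t)\,\rho\big(Y_t-Q(W_t)-b^\top v(z_t)\big),\qquad z_t=(X_t-x)/h.$$
In statements about $\hat q^{\,o}$ we take $K=e_1^\top\Omega^{-1}vK_e$, where $e_1=(1,0,\dots,0)^\top$. This kernel satisfies C5. Let $g$ be the marginal density of the errors.

**Proposition 3.2.** *Under C1–C5, $\sqrt{Th}\,(\hat q^{\,o}-\theta)$ converges in distribution to the centered normal law with variance $\alpha(1-\alpha)\|K\|^2/g(0)^2$.*

#### The oracle efficient estimator

Let $\mathcal B$ be a nonempty family of nonempty, possibly overlapping subsets of $\{1,\dots,d-1\}$. Let $\omega\not\equiv0$ be a concave modulus of continuity. The class
$$\mathcal Q(\mathcal B,\omega)=\Big\{\sum_{B\in\mathcal B}q_B(w_B):\ |q_B(w)-q_B(w')|\le\omega(|w-w'|)\Big\}$$
satisfies C4. A block $B$ is *recurrent* if $\liminf_{t\to\infty}|W_{t,B}|=0$ almost surely. Otherwise $|W_{t,B}|\to\infty$ almost surely, and $B$ is *transient* (Chung and Fuchs, 1951).

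For an integer $M$ and a mesh $\delta_M$, consider the following randomized rule.

1. Choose uniformly one of the $M$ windows of $M$ consecutive times that contain $0$.
2. Add independent centered normal noise of variance $M^{-2}$ to each $u_j$ in the window.
3. For every $B$, partition $\mathbb R^B$ into cubes of side $\delta_M$, anchored at the first point of the window. Regress the perturbed $u_j$ by least squares on the indicators of the cubes containing $w_{j,B}$, for all $B$ together.
4. Return $\psi(r_0-\hat r)$, where $r_j$ are the residuals and $\hat r$ is their sample $\alpha$-quantile.

Let $s^M$ be the mean of the output over the randomization. Because of the Gaussian smoothing, $s^M$ is a score of width $M$.

**Theorem 3.3.** *Assume C1–C5 with $\mathcal Q=\mathcal Q(\mathcal B,\omega)$. Then $I_*=I_0$ if and only if every $B\in\mathcal B$ is recurrent. Moreover:*

*(a) If all blocks are recurrent and $\delta_M\to0$ slowly enough, then for every $c>0$ and every $A$,*
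$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{q\in\mathcal F(A),\,Q\in\mathcal Q}P\big(|\hat q(s^M)-\hat q^{\,o}|>c\eta\big)=0.$$
*Hence $\hat q(s^{M_n})-\hat q^{\,o}=o_P(\eta)$ if $M_n\to\infty$ slowly enough.*

*(b) If some block is transient, then $0<I_*<I_0$. If $\omega$ is replaced by $c\omega$, then $I_*\to0$ as $c\to\infty$.*

**Remark 3.** For i.i.d. errors with density $\alpha(1-\alpha)e^{-\rho(u)}$ we have $\alpha(1-\alpha)/g(0)^2=1/I_0$. With these errors, a transient block and $A$ large, no estimator matches the limiting risk of $\hat q^{\,o}$. Recurrence therefore cannot be dropped from (a).

## 4 A Gaussian example

Let the increments be nonsingular Gaussian with $EX_1=0$, and let the errors be i.i.d. normal with variance $\sigma^2$. Then $\ell_0=(\varepsilon_0-E\varepsilon_0)/\sigma^2$, and (3.2) gives an analogue of the identity of Brown (1971):
$$\frac{I_*}{I_0}=1-\frac1{\sigma^2}\sup_{\Pi\in\mathcal P}E_\Pi\operatorname{Var}(\varepsilon_0\mid\mathcal U).$$
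The loss of efficiency is the largest fraction of the error variance that cannot be separated from the nuisance.

By the Chung–Fuchs criterion, a Gaussian block is recurrent exactly when it has no drift and at most two coordinates. Theorem 3.3 then gives the following table. The rate is $n^{-p/(4p+2)}$ in every row.

| Nuisance function | Relative efficiency |
|---|---|
| All main effects and pairwise interactions, no drift | $1$ |
| Includes one three-way interaction | in $(0,1)$ |
| Main effects only, one covariate with drift | in $(0,1)$ |
| No additive structure, no drift | $1$ if $d\le3$; in $(0,1)$ if $d\ge4$ |

## 5 Concluding remarks

Under C1–C5, the nuisance function affects the constant in the risk and never the rate. For block-additive classes, Pólya's dichotomy between recurrence and transience decides whether the constant is affected.

The results have clear limits. Because the errors are independent of the covariates, we do not cover endogeneity or the conditional heteroscedasticity allowed by Cheng et al. (2009). The increments are i.i.d. and $d$ is fixed. The order of $h$ is taken as given, and we do not quantify how fast $k$ and $M$ may grow.

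## Appendix: Proofs

Appendix A proves the main results from four lemmas, which are proved in Appendix B.

We first record some consequences of C2. Integration by parts gives $E\,\partial F/\partial\varepsilon_t=EF\ell_t$ for bounded $F$ with a bounded derivative in $\varepsilon_t$. The conditional density of $\varepsilon_0$ is bounded by the conditional mean of $|\ell_0|$. Hence $g$ is bounded, continuous and positive, and $E\psi(\varepsilon_0)\ell_0=g(0)$. By Davydov's (1968) inequality, $\varepsilon_t$ and $\psi(\varepsilon_t)$ have summable autocovariances, so
$$\operatorname{Var}\sum a_t\varepsilon_t+\operatorname{Var}\sum a_t\psi(\varepsilon_t)\le C\sum a_t^2. \tag{A.1}$$

Under each $\Pi\in\mathcal P$, the sequence $(U_t-U_{t-1},\xi_t,\varepsilon_t)$ is stationary. Let $\mathcal G_0$ be the $\sigma$-field generated by the path of $W$, the set $\mathcal T_1$ and $(X_t)_{t\notin\mathcal T_1}$. Let $\mathcal G$ be generated by $\mathcal G_0$ and the errors. Put $\kappa_H=1_J/(2H)$.

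## Appendix A

### Proof of Theorem 2.1

Let $\Delta_t$ be the summand in the numerator of (2.1), with $f$ in place of $\hat f$. Given all errors and the walk up to time $t-1$, its mean is
$$\chi(X_{t-1})\iint a_n(y)\nu(w)\{q(y)+Q(W_{t-1}+w)+\varepsilon_t-Y_{t-1}\}\,dy\,dw=\chi(X_{t-1})\int a_nq,$$
because $\int a_n=0$.

If $\Delta_t\ne0$, then $\xi_t$ lies in a fixed compact set, on which $f$ is bounded below. In that case also $|Y_t-Y_{t-1}|\le C+|\varepsilon_t|+|\varepsilon_{t-1}|$. Lemma 1 gives $\sum E\Delta_t^2\le CN\|a_n\|_2^2$ and $\sum E|\Delta_t|\le CN$. The martingale part of $\sum\Delta_t$ is therefore $O_P(\sqrt N\|a_n\|_2)$.

The bias of $\hat f$ is $O(n^{-1/3})$, and $\|\hat f-E\hat f\|_\infty=O_P(n^{-1/3}\sqrt{\log n})$ (Giné and Guillou, 2002). So replacing $f$ by $\hat f$ changes the numerator by $o_P(Nn^{-1/4})$. The denominator is $T+O(1)$, and $N/T=O_P(1)$ by Lemma 1. ∎

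### Proof of Theorem 3.1

*Step 1: a minimax identity.* For a score $s$ evaluated at $(U_j,W_j)_{|j|\le m}$, integration by parts gives $E_\Pi\dot s=E_\Pi s\ell_0=E_\Pi s\bar\ell_0$. Hence
$$\Lambda(s,\Pi):=E_\Pi(2\dot s-s^2)=I(\Pi)-E_\Pi(s-\bar\ell_0)^2.$$
The real linear span $\mathcal S$ of the $s^{(i)}$ is dense in $L^2(\mathcal U)$, by the uniqueness theorem for Fourier transforms and martingale convergence. Therefore
$$I(\Pi)=\sup_{s\in\mathcal S}\Lambda(s,\Pi). \tag{A.2}$$
The function $\Lambda$ is concave in $s$. It is affine and continuous in $\Pi$, which ranges over a compact convex set. Under these conditions the minimax theorem of Fan (1953) allows the infimum and supremum to be exchanged, so $I_*=\sup_{s\in\mathcal S}\min_\Pi\Lambda(s,\Pi)$. Approximating the coefficients of $s$ by rationals changes $\Lambda$ little, uniformly in $\Pi$. Thus
$$I_k:=\max_{i\le k}\min_\Pi\Lambda(s^{(i)},\Pi)\uparrow I_*.$$

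Jensen's inequality gives $I_*\le I_0$. For positivity, take $s=\arctan(u_0-u_{-1})$. By C4, $U_0-U_{-1}$ is tight uniformly in $\Pi$, so $\inf_\Pi E_\Pi\dot s>0$. Since $I(\Pi)\ge(E_\Pi\dot s)^2/E_\Pi s^2$, we get $I_*>0$.

*Step 2: the upper bound.* The count $T$ and the selection criterion are $\mathcal G$-measurable, the latter because it involves no time in $\mathcal T_1$. As $k$ is fixed, Lemma 4 therefore applies to the selected score. Let $D,V,Z$ be its quantities from that lemma.

By Lemma 4(a), the maximum of the criterion equals $2D-V+o_P(N)$ and is at least $TI_k-o_P(N)$. Hence
$$2D-V\ge TI_k-o_P(N).$$
In particular, $D\ge TI_k/4$ with probability tending to one. Since $D^2\ge V(2D-V)$, we also have $TV/D^2\le1/I_k+o_P(1)$. By Lemma 4(b),
$$\hat q_k-\theta=\frac ZD+o_P(\eta),\qquad E\Big(\frac{ThZ^2}{\|K\|^2D^2}\,\Big|\,\mathcal G\Big)\le\frac1{I_k}+o_P(1).$$
The function $\min(A,\cdot)$ is bounded, Lipschitz and concave on $[0,\infty)$. The conditional Jensen inequality now gives (b).

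*Step 3: a prior.* Fix $\Pi\in\mathcal P$, constants $c,c'>0$, and a smooth function $K_1$ supported in $[-1,1]$ with $b=\int KK_1\ne0$. Let $\vartheta$ have density $\lambda(u)=c^{-1}\cos^2(\pi u/(2c))$ on $[-c,c]$, whose Fisher information is $\pi^2/c^2$. Put
$$q(y)=\vartheta\eta\{K_1((y-x)/h)-c_n\},$$
where $c_n=O(h)$ enforces $\int_0^1q=0$. Then $q\in\mathcal F(A)$ for all large $A$, and $\theta=\vartheta\eta b_n$ with $b_n\to b$.

Draw $Q$ independently from $\Pi$, and add a constant that is uniform on $[-R,R]$. Let $R\to\infty$ with $n$ fixed. Up to a vanishing error in total variation, $Y_1$ becomes independent of $\vartheta$, the covariates and the differences $Y_t-Y_1$. The loss is bounded, so it suffices to consider estimators based on the covariates and these differences.

Write $\hat\vartheta=\hat\theta/(\eta b_n)$ and clip it to $[-c,c]$, which cannot increase the loss. For large $A$, the truncation is inactive on $\{T\le c'N\}$. The minimax risk is thus at least
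$$\frac{b_n^2}{\|K\|^2}\inf_{\hat\vartheta}E\Big[1\{T\le c'N\}\frac TN(\hat\vartheta-\vartheta)^2\Big]. \tag{A.3}$$
By density in $L^2$, the infimum may be taken over smooth bounded $\hat\vartheta$ with bounded derivatives.

*Step 4: an information inequality.* We follow the van Trees argument (Gill and Levit, 1995). Put $a_t=\eta K_1((X_t-x)/h)$. The differences of $Y_t$ are those of $\vartheta a_t+U_t$. Integrating by parts in $\vartheta$ and in each $\varepsilon_t$ gives, conditionally on the walk,
$$E\Big[(\hat\vartheta-\vartheta)\Big\{\frac{\lambda'}\lambda(\vartheta)+\sum_{t=1}^na_t\ell_t\Big\}\Big]=1.$$
The factor $\hat\vartheta-\vartheta$ is measurable with respect to $\mathcal U$, $X$ and $\vartheta$. Given $W$, the pair $(X,\vartheta)$ is independent of $(Q,\varepsilon)$. So $\ell_t$ may be replaced by $\bar\ell_t$.

Let $F_{ij}=E_\Pi(\bar\ell_i\bar\ell_j\mid W)$, and define $\mathcal G_0$ with $m=1$. By the Cauchy–Schwarz inequality,
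$$E\{(\hat\vartheta-\vartheta)^2\mid\mathcal G_0\}\ge\big\{\pi^2/c^2+E(a^\top Fa\mid\mathcal G_0)\big\}^{-1}.$$

*Step 5: only the diagonal of $F$ matters.* By C2 and Jensen's inequality, $F$ has operator norm at most $C$. Let $\bar a=E(a\mid\mathcal G_0)$. Lemma 3(b) gives
$$E(a^\top Fa\mid\mathcal G_0)=\bar a^\top F\bar a+\sum_{t\in\mathcal T_1}F_{tt}\operatorname{Var}(a_t\mid\mathcal G_0).$$
The times outside $\mathcal T_1$ contribute $o_P(1)$ to $|\bar a|^2$, by Lemma 3(a). The times in $\mathcal T_1$ contribute $O_P(NH)(\eta h/H)^2=O_P(h/H)=o_P(1)$.

The last sum is at most $(1+o(1))\|K_1\|^2N^{-1}\sum_t\kappa_H(X_t)F_{tt}$. The variables $F_{tt}$ are the shifts of a bounded function of the increments, with mean $I(\Pi)$. By Lemma 2(c),
$$E(a^\top Fa\mid\mathcal G_0)\le\|K_1\|^2I(\Pi)\,T/N+o_P(1).$$
Let $L$ be the limit of $T/N$ in Lemma 1. The lower limit of (A.3) is at least
$$\frac{b^2}{\|K\|^2}\,E\frac{1\{L\le c'\}\,L}{\pi^2/c^2+\|K_1\|^2I(\Pi)L}.$$
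Let $A\to\infty$, then $c,c'\to\infty$, and then $K_1\to K$ in $L^2$. The bound becomes $1/I(\Pi)$. Taking the supremum over $\Pi$ proves (a). ∎

### Proof of Proposition 3.2

Let $b_*^\top v$ be the projection of $q(x+h\,\cdot)$ onto the polynomials of degree below $p$ in $L^2(K_e)$, and let $r$ be the remainder. Then $e_1^\top b_*=\theta$, $r=O(\eta)$ on $[-1,1]$, and $\int rvK_e=0$. At the coefficient vector $b_*+\eta b$, the $t$-th residual is $\varepsilon_t-y_t$ with $y_t=\eta b^\top v(z_t)-r(z_t)$. We use the identity of Knight (1998),
$$\rho(\varepsilon_t-y_t)-\rho(\varepsilon_t)=-y_t\psi(\varepsilon_t)+\int_0^{y_t}(1\{\varepsilon_t\le u\}-1\{\varepsilon_t\le0\})\,du.$$

Fix $b$ and condition on the walk. The integral has mean $g(0)y_t^2/2+o(\eta^2)$ and is bounded by $C\eta1\{|\varepsilon_t|\le C\eta\}$. There are $O_P(\eta^{-2})$ times with $|z_t|\le1$. The weighted sum of the integrals therefore has conditional variance $O_P(\sum_{j\ge0}\min\{\eta,\beta(j)\})=o_P(1)$, where $\beta(0)=1$.

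Lemma 2(a) converts the sums of the means into integrals. The objective, minus its value at $b=0$, becomes
$$-\eta\,b^\top\sum_tK_e(z_t)v(z_t)\psi(\varepsilon_t)+\frac{g(0)T}{2N}\,b^\top\Omega b+o_P(1).$$
The linear coefficient is $O_P(1)$ by (A.1). Pointwise convergence in probability of convex functions to a finite deterministic limit is uniform on compact sets (Pollard, 1991). Apply this after removing the linear term and dividing by $T/N$. By convexity, the minimizer is then within $o_P(1)$ of the minimizer of the quadratic, so
$$\hat q^{\,o}-\theta=\frac{\sum_tK_h(X_t)\psi(\varepsilon_t)}{g(0)T}+o_P(\eta).$$

By Lemmas 1 and 3(a), $\sum_t\{K_h(X_t)-1_{\mathcal T_1}(t)\phi(X_t)\}^2=o_P(N/h)$. By (A.1), the numerator is therefore $\sum_{\mathcal T_1}\phi(X_t)\psi(\varepsilon_t)+o_P(N\eta)$. Formula (B.2) with $\Psi_t\equiv1$ shows that the $\mathcal G$-conditional mean of this sum is $o_P(N\eta)$. Thus
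$$\hat q^{\,o}-\theta=\frac{Z^\psi}{g(0)T}+o_P(\eta),\qquad Z^\psi=\sum_{t\in\mathcal T_1}\psi(\varepsilon_t)\{\phi(X_t)-E(\phi(X_t)\mid\mathcal G)\}. \tag{A.4}$$
Given $\mathcal G$, the summands are independent and bounded by $C/h=o(\sqrt{N/h})$. By Lemmas 2(b) and 3, their total variance is $\|K\|^2\{\alpha(1-\alpha)T+o_P(N)\}/h$. The Lindeberg theorem completes the proof. ∎

### Proof of Theorem 3.3

*Recurrent blocks.* Fix a mesh $\delta$ and a number $\delta'>0$. When $W_{t,B}$ enters a cube for the first time in the window $\{1,\dots,M\}$, one of two things happens.

- The point is within $\delta'$ of the boundary of a cube. By absolute continuity of the last increment, the probability of this tends to zero with $\delta'$, uniformly in $t\ge2$.
- The point is farther than $\delta'$ from all earlier points of the window. By time reversal, this has probability $P(|W_{j,B}|>\delta',\ 1\le j<t)$. By recurrence, that tends to zero as $t\to\infty$.

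So the expected number of visited cubes is $o(M)$. This remains true if $\delta=\delta_M\to0$ slowly enough.

Let $P_M$ be the least squares projection and $\mu=E\varepsilon_0$. The range of $P_M$ contains the constants, and $E\operatorname{rank}P_M=o(M)$. With $\zeta$ denoting the added noise, the residual vector satisfies
$$r-(\varepsilon-\mu)=(\mathrm{Id}-P_M)\{Q(W)+\zeta\}-P_M(\varepsilon-\mu).$$
Using (A.1), we obtain, uniformly in $Q$,
$$\frac1ME|r-(\varepsilon-\mu)|^2\le C\Big\{\omega(\sqrt d\,\delta_M)^2+M^{-2}+\frac{E\operatorname{rank}P_M}M\Big\}\to0. \tag{A.5}$$

Fix $\Pi\in\mathcal P$. By stationarity and (A.5), the residual $r_0$, averaged over the randomization, converges to $\varepsilon_0-\mu$ in $L^2$. Hence $\varepsilon_0$, and likewise every $\varepsilon_t$, is $\mathcal U$-measurable. So $\bar\ell_0=\ell_0$, and $I_*=I_0$.

By (A.5) and the ergodic theorem, the empirical law of the residuals converges in probability to the law of $\varepsilon_0-\mu$. This law has a positive density and $\alpha$-quantile $-\mu$. Thus $\hat r\to-\mu$ in probability, and the expected fraction of $j$ with $\psi(r_j-\hat r)\ne\psi(\varepsilon_j)$ tends to zero. Both statements are uniform in $Q$. Stationarity and Jensen's inequality give
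$$\gamma_M^2:=\sup_\Pi E_\Pi\{s^M-\psi(\varepsilon_0)\}^2\to0.$$
Moreover $|E_\Pi\dot s^M-g(0)|=|E_\Pi\{s^M-\psi(\varepsilon_0)\}\ell_0|\le\gamma_M\sqrt{I_0}$. For fixed $M$, Lemmas 3(b) and 4(a) yield
$$|D-g(0)T|\le\gamma_M\sqrt{I_0}\,T+o_P(N),\qquad E\{(Z-Z^\psi)^2\mid\mathcal G\}\le\frac{\|K\|^2}h\{\gamma_M^2T+o_P(N)\}.$$
Comparing Lemma 4(b) with (A.4), and using Chebyshev's inequality, proves (a).

*A transient block.* Let $B$ be transient. Partition $\mathbb R^B$ into unit cubes, shifted by a uniform random vector. On each cube place a copy of a fixed smooth bump, positive inside the cube and zero elsewhere, multiplied by an independent random sign. The sum is bounded and Lipschitz. Since $\omega(u)\ge\omega(1)\min(u,1)$, it has modulus $\omega$ if the bump is small enough. Subtracting its value at the origin gives a law $\Pi\in\mathcal P$.

Let $\mathcal E$ be the event that $|W_{t,B}|>\sqrt d$ for all $t\ne0$. We first show that $P(\mathcal E)>0$. Put $e(w)=P(|w+W_{t,B}|>\sqrt d\text{ for all }t\ge0)$. Transience gives $Ee(W_{j,B})\to1$, so $e>0$ on a set of positive measure. Since $f>0$, we get $Ee(W_{1,B})>0$. The backward walk is the negative of an independent copy of the forward walk, so $P(\mathcal E)>0$.

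On $\mathcal E$, the cube of the origin is visited only at time $0$. Let $b_0>0$ be the value of its bump at the origin, and let $U'=\varepsilon_0\pm b_0$ according to its sign. Reveal the walk, the shift, all other signs, all other errors, and $U'$. On $\mathcal E$ these determine the variables that generate $\mathcal U$. Yet both values $\varepsilon_0=U'\mp b_0$ keep positive conditional probability.

Suppose that $\ell_0$ were $\mathcal U$-measurable. Let $g_0$ be the conditional density of $\varepsilon_0$ given the other errors. Since $U'$ has a positive conditional density, $g_0'/g_0$ would be periodic almost everywhere, with period $2b_0$. Then $g_0(u+2b_0)/g_0(u)$ would be constant, which is impossible for a positive integrable function. Hence $I_*\le I(\Pi)<I_0$.

For the last assertion, use cubes of small side and a bump that equals one except near the boundary. Replace the signs by independent coefficients with density $a^{-1}\cos^2(\pi u/(2a))$ on $[-a,a]$. This field has modulus $c\omega$ for all large $c$.

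Let $\mathcal E'$ be the event that the bump equals one at the origin and that its cube is visited only at time $0$. Since $\inf_{t\ne0}|W_{t,B}|>0$ almost surely, we can make $P(\mathcal E')$ arbitrarily close to one. On $\mathcal E'$, changing the coefficient of that cube has the same effect on a score as changing $u_0$. Integrate by parts in that coefficient on $\mathcal E'$, and in $\varepsilon_0$ on its complement. For every score this gives
$$\Lambda(s,\Pi)\le\pi^2/a^2+I_0\{1-P(\mathcal E')\}.$$
By (A.2), $I(\Pi)$ can be made arbitrarily small. ∎

## Appendix B

### Lemmas on the random walk

Let $p_j$ be the density of $(X_j,W_j)$.

**Lemma 1.** *For $t\ge1$, the density of $X_t$ is at most $Ct^{-1/2}$. Hence $\sum_{t=1}^nE|\kappa(X_t)|\le CN\|\kappa\|_1$ for every $\kappa$. The ratio $T/N$ converges in distribution to a half-normal variable $L>0$. Finally, $\|\nabla p_j\|_1\to0$ as $j\to\infty$.*

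*Proof.* The density of $X_1$ is bounded by $\|\nabla f\|_1$. The first claim follows from the uniform local limit theorem for bounded densities with finite variance (Feller, 1971, Section XV.5). The second is the Darling–Kac (1957) occupation time theorem for centered walks with finite variance.

For the third, $\nabla p_j/p_j$ is the conditional mean of $j^{-1}\sum_{i\le j}(\nabla f/f)(\xi_i)$ given $(X_j,W_j)$. The summands are integrable and centered, so this average tends to zero in $L^1$. □

**Lemma 2.** *Let $\kappa_n$ be supported in a fixed compact set, with $\|\kappa_n\|_1\le C$ and $\|\kappa_n\|_\infty=o(N)$. Let $G$ be bounded, measurable and continuous in its first argument. With $U_t=Q(W_t)+\varepsilon_t$ for a nonrandom $Q\in\mathcal Q$, put*
$$G_t=G\big((U_{t+j}-U_t)_{|j|\le m},(W_{t+j}-W_t)_{|j|\le m},\varepsilon_t\big).$$

*(a) $\sum_t\kappa_n(X_t)G_t=(\int\kappa_n)\sum_t\chi(X_t)G_t+o_P(N)$.*

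*(b) If $\kappa_n$ is a probability density, then*
$$T\inf_\Pi E_\Pi G_0-o_P(N)\le\sum_t\kappa_n(X_t)G_t\le T\sup_\Pi E_\Pi G_0+o_P(N).$$

*(c) If $\kappa_n$ is a probability density and $F_t=F((\xi_{t+j})_{j\in\mathbb Z})$ is bounded, then $\sum_t\kappa_n(X_t)F_t=T\,EF_0+o_P(N)$.*

*Proof.* Fix $l$, and consider uniformly bounded variables of the form
$$G'_t=G'_n(\xi_{t-l+1},\dots,\xi_{t+l},\varepsilon_{t-l},\dots,\varepsilon_{t+l};W_{t-l}).$$
Let $\bar G'_n(w)$ be the mean when the last argument is held at $w$. We first show that
$$\Big(\int\kappa_n\Big)\bar G'_n\equiv0\quad\Longrightarrow\quad E\Big|\sum_t\kappa_n(X_t)G'_t\Big|=o(N). \tag{B.1}$$

Fix $j\ge1$ and put $t'=t-l-j$. The terms with $t'\le0$ contribute $O(1)$ in mean. For the others, let $m_t$ be the conditional mean of $\kappa_n(X_t)G'_t$ given the increments and errors up to time $t'$. The centered terms $\kappa_n(X_t)G'_t-m_t$ are orthogonal at lags of $2l+j$ or more. By Lemma 1, their sum has second moment $O(N\|\kappa_n\|_\infty)=o(N^2)$.

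In $m_t$, replace the conditional law of the errors by their stationary law. The errors are independent of the walk, so the mean error is at most $C\beta(j)E|\kappa_n(X_t)|$. With $S=X_t-X_{t-l}$, the resulting expression is
$$\iint\kappa_n(y)\,E'\big[p_j(y-S-X_{t'},\,w-W_{t'})\,G'_n(\cdot\,;w)\big]\,dw\,dy,$$
where $E'$ integrates over the increments and errors in the window. By the hypothesis of (B.1), this vanishes if $y-S$ is replaced by $0$ inside $p_j$. Subtract that zero term, take absolute values, and integrate over $X_{t'}$ using Lemma 1. The mean absolute value is at most
$$C(t')^{-1/2}E\min\{1,(1+|S|)\|\nabla p_j\|_1\}.$$
Sum over $t$, divide by $N$, and let $n\to\infty$ and then $j\to\infty$. This proves (B.1).

(a) Apply (B.1) to $\kappa_n-\chi\int\kappa_n$. Taking $G=1$ also shows that $\sum_t\kappa_n(X_t)=T\int\kappa_n+o_P(N)$.

(b) Let $\Phi(Q)$ be the mean of $G_t$ when the window starts from $W_{t-m}=0$. By dominated convergence, $\Phi$ is continuous on $\mathcal Q_0$. Also $\int\Phi\,d\Pi=E_\Pi G_0$ for $\Pi\in\mathcal P$.

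For any sequence $Q_j\in\mathcal Q_0$, every weak limit of the laws of $\tau_{W_j}Q_j$ is translation invariant, because $\|\nabla p_j\|_1\to0$. By compactness, for each $\gamma>0$ there is a $j$ such that
$$\inf_\Pi E_\Pi G_0-\gamma\le\bar G(w):=E\Phi(\tau_{w+W_j}Q)\le\sup_\Pi E_\Pi G_0+\gamma$$
for all $w$ and $Q$. Apply (B.1) with $l=m+j$ to $G_t-\bar G(W_{t-l})$, and let $\gamma\to0$.

(c) Let $F_t^l=E(F_t\mid\xi_{t-l+1},\dots,\xi_{t+l})$. Then (B.1) applies to $F_t^l-EF_0$. By stationarity of the increments,
$$E\sum_t\kappa_n(X_t)|F_t-F_t^l|=E\Big[|F_0-F_0^l|\sum_{t=1}^n\kappa_n(X_0-X_{-t})\Big].$$
By Lemma 1 and the Markov property, the last sum has second moment at most $CN\|\kappa_n\|_\infty+CN^2\le CN^2$. The right side is therefore at most $CN\|F_0-F_0^l\|_2$, and this norm tends to zero as $l\to\infty$. □

### Lemmas on the second estimator

**Lemma 3.** *(a) For probability densities $\kappa_n$ supported in $J$, $E\sum_{t\notin\mathcal T_1}\kappa_n(X_t)=o(N)$. Also $E\sum_{t\notin\mathcal T_0}\chi(X_t)=o(N)$. Both sums run over $1\le t\le n$.*

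*(b) Given $\mathcal G_0$ or $\mathcal G$, the variables $X_t$, $t\in\mathcal T_1$, are independent, with densities $\kappa_H\pi_t$. Uniformly in $t$ and on $J$, $\pi_t=1+O(H\log^Cn)$, and the derivatives of $\pi_t$ up to order $p+1$ are $O(\log^Cn)$.*

*Proof.* (a) By Lemma 1, the excluded initial and final times contribute $O(n^{1/4})$. Times with a second visit to $J$ within $m$ steps contribute $O(NH)$. Conditioning on $\xi_t$ and $\xi_{t+1}$ shows that the cutoff at $\log n$ costs at most $CN\,P(|\xi_1|>\log n-H)=o(N)$. For the second sum, note that the expected number of times within $m$ steps of a visit to $J$ is $O(NH)$.

(b) Moving the points $X_t$, $t\in\mathcal T_1$, within $J$ does not change $\mathcal T_1$, and no two of these times are adjacent. The conditional density therefore factorizes, with factors on $J$ proportional to
$$f(y-X_{t-1},W_t-W_{t-1})\,f(X_{t+1}-y,W_{t+1}-W_t).$$
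By C1 and the cutoff, the first $p+1$ derivatives of the logarithm of this factor are $O(\log^Cn)$. □

Fix a score $s$. For $t\in\mathcal T_1$ we can write $s_t=\Psi_t(q(X_t)-q(x))$ and $\dot s_t=\Psi_t'(q(X_t)-q(x))$. Here $\Psi_t$ is a $\mathcal G$-measurable function, and it and each of its derivatives are uniformly bounded. Put
$$D=\frac1{2H}\sum_{\mathcal T_1}\Psi_t'(0),\qquad V=\frac1{2H}\sum_{\mathcal T_1}\Psi_t(0)^2,\qquad Z=\sum_{\mathcal T_1}\{\phi(X_t)s_t-E(\phi(X_t)s_t\mid\mathcal G)\}.$$

**Lemma 4.** *(a) Let $\tilde G_t$ be a fixed linear combination of $\dot s_t$, $s_t^2$ and $\{s_t-\psi(\varepsilon_t)\}^2$. Let $G_t$ be the same expression computed with $q$ in place of $\tilde q$. Then both $(2H)^{-1}\sum_{\mathcal T_1}\tilde G_t$ and $\sum_{\mathcal T_0}\tilde G_t$ equal $\sum_t\chi(X_t)G_t+o_P(N)$, and so obey the bounds of Lemma 2(b). Replacing $s_t,\dot s_t$ by $\Psi_t(0),\Psi_t'(0)$ changes the first of these by $O_P(NH)$.*

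*(b) $E(Z^2\mid\mathcal G)\le\|K\|^2\{V+o_P(N)\}/h$. For each fixed $c>0$, on the event $\{D\ge cT\}$,*
$$\hat q(s)-\theta=Z/D+o_P(\eta).$$

*Proof.* (a) Let $e_n=\min(1,|\tilde q-q|)$. Then $|\tilde G_t-G_t|\le C\sum_{|j|\le m}e_n(X_{t+j})$. Take $\kappa=\chi$ or $\kappa=\kappa_H$, and condition on the first $n_0$ observations. Lemma 1 gives
$$E\sum_{n_0+m<t\le n}\kappa(X_t)e_n(X_{t+j})\le CN\int Ee_n(y)\,\kappa^{(j)}(y)\,dy,$$
where $\kappa^{(j)}$ is the convolution of $\kappa$ with the law of $X_j$.

Unless $j=0$ and $\kappa=\kappa_H$, the densities $\kappa^{(j)}$ are uniformly bounded and tight. The integral then tends to zero by the pointwise consistency of $\tilde q$. In the remaining case, $e_n\le\min(1,|\tilde q(x)-q(x)|)+AH$ on $J$, which gives the same conclusion.

Lemmas 3(a) and 2(a) now give the first claim. The last claim holds because $|q(X_t)-q(x)|\le AH$ on $\mathcal T_1$ and $|\mathcal T_1|=O_P(NH)$.

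(b) The variance bound follows from Lemma 3(b), the relation $s_t=\Psi_t(0)+O(H)$ and the value of $\|\phi\|_2$.

For the mean, write $q(y)-q(x)=P(y)+r(y)$ on $J$. Here $P$ is the Taylor polynomial of degree $p-1$, so $P=O(H)$ and $r=O(H^p)$. Then
$$\pi_t\Psi_t(P+r)=\pi_t\Psi_t(P)+\Psi_t'(0)\,r+O(H^{p+1}\log^Cn).$$
By Taylor's theorem, $\pi_t\Psi_t(P)$ differs from a polynomial of degree $p$ by $O(H^{p+1}\log^Cn)$. The function $\phi$ annihilates such polynomials, and $\int\phi r=\int\phi q$. Therefore
$$E(\phi(X_t)s_t\mid\mathcal G)=\frac1{2H}\Big\{\Psi_t'(0)\int\phi q+O(H^{p+1}\log^Cn)\Big\}. \tag{B.2}$$

Since $H^{p+1}\log^Cn=o(\eta)$, the numerator in (3.1) is $D\int\phi q+Z+o_P(N\eta)$. The denominator is $D+O_P(NH)$. Moreover $\int\phi q=O(H^p)$ and $Z=O_P(N\eta)$. On $\{D\ge cT\}$ the ratio is thus $\int\phi q+Z/D+o_P(\eta)$.

By Theorem 2.1, the first term of (3.1) is $\int\bar Kq+o_P(\eta)$. Finally, $\int\bar Kq+\int\phi q=\theta$. □
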